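# Comparing Experimental Techniques from Two Replicates, Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

When true effects are unknown, experimental techniques are often ranked by how well their replicates agree. However, the more reproducible technique can be the less accurate one. We show that replicates support a much stronger comparison. Suppose two techniques are applied to the same hypotheses, and replicates are independent and identically distributed given an arbitrary unobserved state. Then the joint distribution of two replicates determines whether the first technique dominates the second in Blackwell's sense, that is, whether it is at least as good in every decision problem about that state. No noise model or validity assumption is needed. In general, neither technique can be run only once.

For readouts with at most $d$ values and $m$ independent subexperiments of equal size, we also find the minimax regret of transferring a decision rule from the second technique to the first. If the rule chooses among $K$ claims ($2\le K<d$), it makes discoveries at rate at most $\rho$, and the first technique has deficiency at most $\eta$, this regret is of order $\min\{\rho,\sqrt{K\eta}+\sqrt K(\rho d/m)^{1/4}\}$. Two replicates attain this order, and no fixed number of replicates improves on it.

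## 1 Introduction

A laboratory planning a cell-perturbation screen must choose a measurement technology and a way to process its output. The true effects are unknown, so the options cannot be scored for accuracy. They are scored for reproducibility instead. Loper et al. [2022] introduced the Reproducible Sign Rate (RSR) for this purpose and used it to compare Sci-Plex with L1000. They showed that a high RSR implies few sign errors (Type S errors) if the validation replicate is *valid*, meaning that each of its signs is correct with probability at least one half. Loper and Regier [2024] developed this bound into a method of error control.

Comparing two upper bounds does not reveal which technique is better. Even among valid techniques, the one with the higher RSR can make more errors (Section 4.1). Nor can one first recover the distribution of the unobserved states and then compare. A nonparametric mixture with $c$ components can require $2c-1$ replicates for identification [Vandermeulen and Scott, 2019], and here every hypothesis may have its own component.

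This article shows that the strongest classical comparison is nonetheless identified. Technique A *dominates* technique B if B's output can be simulated from A's without knowing the truth [Blackwell, 1953]. Every analysis of B is then matched by an analysis of A, whatever the scientific question. Assume that both techniques measure the same hypotheses and that replicates are conditionally independent and identically distributed. We prove that **A is at least as good as B for all decisions about the truth exactly when it is at least as good for all decisions about one further replicate of the pair**. A quadratic measure of agreement, the Reproducible Discrepancy (RD), makes this quantitative. It also bounds differences in Type S error without any validity assumption (Section 2.1).

The replication requirement is exact. Deciding whether $k$ independent runs of A dominate one run of B takes $2k$ runs of A and two of B. For finite readouts with weak signals, a coordinatewise form of our bound is within a factor of two of the best bound that the two-replicate distribution permits (Section 2.2).

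For finite readouts and independent subexperiments, we give confidence bounds that hold simultaneously for all decision rules. Dependence within a subexperiment is unrestricted (Section 2.3). The resulting method for transferring a rule from B to A has minimax-optimal order (Section 3). In particular, even when A dominates B, matching a sign rule with discovery rate $\rho$ to a small fixed relative accuracy takes of order $\rho^{-3}$ subexperiments in the worst case.

Several ingredients have precedents. Multiplying independent replicates to cancel noise goes back to Spearman [1904]. Lord [1957] used two replicates of two tests to ask whether they measure the same trait in a normal linear model. Johnson et al. [2024] use paired responses to bound the squared error of a probabilistic predictor. The empirical RD is an instance of the split-sample criterion that Bibaut et al. [2024] minimize, with convergence rates, in instrumental-variable regression.

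The closest work on Blackwell's order comes from peer prediction [Kong and Schoenebeck, 2019] and data reliability scoring [Chen et al., 2026]. It constructs scores that cannot increase when data are degraded; the strict ranking of Chen et al. requires a reference experiment with linearly independent distributions. Such scores respect dominance when it holds, but a higher score does not establish it. To our knowledge, the identification of dominance itself, the exact replicate counts, and the minimax rates below are new.

## 2 The Reproducible Discrepancy

Each hypothesis has an unobserved *state* $\theta$, with distribution $\Pi$ on an arbitrary measurable space. The state comprises the true effect and everything else that persists across replicates. For a fixed list of hypotheses, $\theta$ can simply be the index of a hypothesis chosen uniformly from the list.

A replicate yields $Z=(X,Y)$, where $X\in\mathcal X$ is the readout of A and $Y\in\mathcal Y$ is the readout of B. Both spaces are standard Borel. Our standing assumption is that, **given $\theta$, the replicates $Z$ and $Z'=(X',Y')$ are independent with a common law $R_\theta$**.

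Let $P_\theta$ and $Q_\theta$ be the marginals of $R_\theta$. The readouts within a replicate may be dependent, as when A and B are two analyses of the same measurements. We call $(\Pi,R)$ a *model*, and the unconditional law of $(Z,Z')$ its *two-replicate distribution*.

**Definition 1.** A *dominates* B if there is a Markov kernel $M$ from $\mathcal X$ to $\mathcal Y$ with $P_\theta M=Q_\theta$ for $\Pi$-almost every $\theta$.

A *rule with $K$ claims* is a measurable map from readouts to $\{v\in[0,1]^K:\sum_a v_a\le1\}$. It makes claim $a$ with probability $v_a$ and otherwise abstains. For sign estimation, $K=2$. We write $\varphi$ for rules based on A and $\psi$ for rules based on B. The *discovery rate* of $\psi$ is $N(\psi)=\mathbb E\|\psi(Y)\|_1$, and likewise for $\varphi$.

A *payoff* is a measurable function $u(\theta)\in[-1,1]^K$. Claim $a$ earns $u_a(\theta)$ and abstention earns zero.

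**Definition 2.** The *regret* of using $\varphi$ in place of $\psi$ is
$$\delta(\varphi,\psi)=\sup_u\mathbb E\langle u(\theta),\psi(Y)-\varphi(X)\rangle=\mathbb E\|Q_\theta\psi-P_\theta\varphi\|_1,$$
where $P_\theta\varphi=\int\varphi\,dP_\theta$. The *deficiency* of A is the largest advantage that B has in any problem with $K$ claims:
$$\Gamma_K=\sup_u\sup_\psi\inf_\varphi\mathbb E\langle u(\theta),\psi(Y)-\varphi(X)\rangle .$$
The *replicate deficiency* $\Gamma_K^{\rm rep}$ is defined in the same way, using payoffs $u(Z')\in[-1,1]^K$.

The quantity $\Gamma_K$ is a prior-averaged version of the deficiencies of Le Cam [1964] and Torgersen [1991]. It involves the unobserved state. In contrast, $\Gamma_K^{\rm rep}$ and the next quantity depend only on the two-replicate distribution.

**Definition 3.** The *Reproducible Discrepancy* of two rules is
$$\mathrm{RD}(\varphi,\psi)=\mathbb E\langle\psi(Y)-\varphi(X),\ \psi(Y')-\varphi(X')\rangle .$$
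Let $\mathrm{RD}_K=\sup_\psi\inf_\varphi\mathrm{RD}(\varphi,\psi)$, over rules with $K$ claims.

For rules that never abstain, the RD is the agreement rate of A with itself, plus that of B with itself, minus twice that of A with B. All three rates compare different replicates.

### 2.1 Zero RD is equivalent to dominance

Put $D_\theta=Q_\theta\psi-P_\theta\varphi\in[-1,1]^K$. Conditional independence gives
$$\mathrm{RD}(\varphi,\psi)=\mathbb E\|D_\theta\|_2^2. \tag{1}$$

**Lemma 1.** *For each $\psi$, both $\mathrm{RD}(\cdot,\psi)$ and $\delta(\cdot,\psi)$ attain their minima. Moreover, $\Gamma_K=\sup_\psi\min_\varphi\delta(\varphi,\psi)$.*

*Proof.* Let $\bar P$ be the law of $X$. The rules $\varphi$ form a closed, bounded, convex subset of $L^2(\bar P;\mathbb R^K)$, which is weakly compact. The linear map $\varphi\mapsto P_\theta\varphi$ is a contraction into $L^2(\Pi;\mathbb R^K)$. Both objectives are therefore convex and continuous, hence weakly lower semicontinuous, and attain their minima.

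The function $\mathbb E\langle u(\theta),D_\theta\rangle$ is affine and weakly continuous in each of $u$ and $\varphi$. Both range over convex sets, and the set of rules is compact. The minimax theorem of Sion [1958] therefore exchanges $\sup_u$ and $\inf_\varphi$. □

**Theorem 1.** *In every model the following hold.*

(a) *For all rules with $K$ claims, $\mathrm{RD}(\varphi,\psi)\le\delta(\varphi,\psi)\le\sqrt{K\,\mathrm{RD}(\varphi,\psi)}$.*

(b) *For every $K$,*
$$\mathrm{RD}_K\le\Gamma_K^{\rm rep}\le\Gamma_K\le\sqrt{K\,\mathrm{RD}_K}.$$

(c) *A dominates B if and only if $\mathrm{RD}_K=0$ for every $K$. In particular, the two-replicate distribution determines whether A dominates B.*

*Proof.* Part (a) follows from (1), Jensen's inequality, and $\|D_\theta\|_2^2\le\|D_\theta\|_1\le\sqrt K\|D_\theta\|_2$. It implies the last inequality in (b).

The middle inequality holds because a payoff $u(Z')$ gives every rule the same value as the payoff $\mathbb E[u(Z')\mid\theta]$.

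For the first inequality, fix $\psi$. Let $\varphi^*$ minimize $\mathrm{RD}(\cdot,\psi)$, and let $D^*_\theta$ be the corresponding difference. By (1), $D^*$ is the element of least norm in a convex subset of $L^2(\Pi;\mathbb R^K)$. Hence $\mathbb E\langle D_\theta^*,D_\theta\rangle\ge\mathbb E\|D_\theta^*\|_2^2$ for every $\varphi$. With the payoff $u(Z')=\psi(Y')-\varphi^*(X')$, every $\varphi$ thus satisfies
$$\mathbb E\langle u(Z'),\psi(Y)-\varphi(X)\rangle=\mathbb E\langle D_\theta^*,D_\theta\rangle\ge\mathrm{RD}(\varphi^*,\psi).$$
Taking the supremum over $\psi$ proves (b).

For (c), if A dominates B through $M$, then $\varphi=M\psi$ has zero RD. Conversely, suppose every $\mathrm{RD}_K$ vanishes. Identify $\mathcal Y$ with a Borel subset of $\mathcal C=\{0,1\}^{\mathbb N}$, and let $\psi_j$ report the first $j$ bits. Lemma 1 and (1) give a rule $\varphi_j$ with $P_\theta\varphi_j=Q_\theta\psi_j$ almost surely.

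Each clopen set $C\subset\mathcal C$ depends on finitely many bits. For large $j$, let $M_j(x,C)$ be the probability that $\varphi_j(x)$ reports a prefix belonging to $C$. Then
$$\int M_j(x,C)\,P_\theta(dx)=Q_\theta(C)\quad\text{almost surely}. \tag{2}$$
There are countably many clopen sets. Along a diagonal subsequence, $M_j(\cdot,C)$ therefore converges weakly in $L^2(\bar P)$ to some $M(\cdot,C)$ for every $C$. Weak limits preserve (2), finite additivity, and the bounds $0\le M_j\le1$. Equation (2) with $C=\mathcal C$ forces total mass one.

Outside a single $\bar P$-null set, $M(x,\cdot)$ is thus a finitely additive probability on the clopen algebra. Compactness makes it countably additive, so it extends to a Borel probability, measurably in $x$. By (2), $P_\theta M=Q_\theta$ almost surely, and so $M(x,\mathcal Y)=1$ for $\bar P$-almost every $x$. Redefine $M$ on the exceptional set, which is $P_\theta$-null for almost every $\theta$. □

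Now let the two claims be $+1$ and $-1$, and let $s(\theta)\in\{-1,0,1\}$ be the true sign. Define the *Type S error rate* $V$ of a rule as the probability that its claim differs from $s(\theta)$, given that it makes a claim.

**Corollary 1.** *For sign rules with positive discovery rates, and for every choice of the true signs,*
$$|N(\varphi)-N(\psi)|\le\delta(\varphi,\psi),\qquad|V(\varphi)-V(\psi)|\le\frac{\delta(\varphi,\psi)}{N(\psi)}\le\frac{\sqrt{2\,\mathrm{RD}(\varphi,\psi)}}{N(\psi)}.$$

*Proof.* For the first bound, use the payoffs $u_a\equiv1$ and $u_a\equiv-1$. For the second, use $u_a=\mathbf 1\{a\ne s(\theta)\}-V(\varphi)$ and its negative. Under this payoff, $\varphi$ earns zero and $\psi$ earns $N(\psi)(V(\psi)-V(\varphi))$. □

Without validity, neither error rate is identified. Corollary 1 nevertheless controls their difference.

### 2.2 The limits of replication

A cheap technique may be worth running several times in place of an expensive one. The next theorem gives the replication needed to decide this.

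**Theorem 2.** *Suppose A is run $r_A$ times and B is run $r_B$ times, with all runs independent given $\theta$. Fix $k\ge1$. The distribution of the data determines, in every model, whether $k$ runs of A dominate one run of B if and only if $r_A\ge2k$ and $r_B\ge2$.*

*Proof.* For sufficiency, apply Theorem 1 with $k$ runs of A treated as one readout.

Suppose $r_B\le1$. Let A be constant and let B be Bernoulli$(q)$. The data cannot distinguish $q\equiv1/2$, where dominance holds, from $q$ uniform on $\{0,1\}$, where it fails.

Suppose $r_A<2k$. Let the state be $(p,q)$, with Bernoulli$(p)$ and Bernoulli$(q)$ readouts. Let $\nu_{\rm odd}$ and $\nu_{\rm even}$ place mass $2^{1-2k}\binom{2k}{j}$ at $j/(2k)$, for odd and even $j\in\{0,\dots,2k\}$ respectively. Their moments agree through order $2k-1$, because $\sum_j(-1)^j\binom{2k}{j}j^l=0$ for $l<2k$. Write
$$h(p)=\frac12+c\prod_{j\text{ odd}}\Big(p-\frac j{2k}\Big)=\sum_{i=0}^kh_i\binom kip^i(1-p)^{k-i},$$
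with $c>0$ small enough that every $h_i\in[0,1]$.

With probability $1/2$, let $(p,q)=(0,h(0))$. Otherwise let $q=1/2$, and draw $p$ from $\nu_{\rm odd}$ in the first model and from $\nu_{\rm even}$ in the second. By moment matching, both models give the same distribution of data, for any $r_B$.

In the first model $q=h(p)$ always, so B is simulated by reporting one with probability $h_i$ after $i$ successes in $k$ runs. In the second, the distinct states $(0,1/2)$ and $(0,h(0))$ both have positive probability. They give A the same law and B different laws, so dominance fails. □

Theorem 1 identifies when the deficiency is zero, but leaves a square-root gap when it is positive. For weak signals, the square root is unavoidable at every individual distribution.

Let $\mathcal X$ and $\mathcal Y$ be finite. Let $\mathrm{RD}^{(a)}=\mathbb ED_{\theta,a}^2$ be the contribution of claim $a$ to the RD, and put
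$$\Delta_K=\sup_\psi\min_\varphi\sum_{a=1}^K\sqrt{\mathrm{RD}^{(a)}(\varphi,\psi)}.$$
Let $\bar R$ be the law of $Z$, discarding values of probability zero. Let $G$ be a centered Gaussian vector with covariance
$$\Sigma(z,z')=\mathbb P(Z=z,Z'=z')-\bar R(z)\bar R(z')=\mathrm{Cov}\big(R_\theta(z),R_\theta(z')\big).$$
Set $\|g\|=\max_z|g_z|/\bar R(z)$ and $\kappa^2=\mathbb E\|G\|^2$. Both $\Delta_K$ and $\kappa$ are determined by the two-replicate distribution.

**Theorem 3.** *With finite readouts, $\Gamma_K\le\Delta_K$. If $\kappa\le1$, there is a model with the same two-replicate distribution in which $\Gamma_K\ge\Delta_K/2$ for every $K$.*

For two binary readouts, $\kappa\le1$ holds whenever each $R_\theta(z)$ has coefficient of variation at most $1/2$. The model constructed below may make $X$ and $Y$ dependent within a replicate.

*Proof.* The upper bound follows from Lemma 1 and $\mathbb E|D_{\theta,a}|\le\sqrt{\mathrm{RD}^{(a)}}$. Equality holds if $\kappa=0$, so assume $0<\kappa\le1$.

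Draw a new state $g$ with density $\|g\|^2/\kappa^2$ relative to the law of $G$, and set $R_g=\bar R+\kappa g/\|g\|$. This is a probability vector, because $\sum_zG_z=0$ and $\kappa\le1$. It has mean $\bar R$ and covariance $\Sigma$, so the two-replicate distribution is unchanged.

Fix two rules and a claim $a$. Let $f(z)=\psi_a(y)-\varphi_a(x)$, $b=\bar Rf$, and $v^2=f^\top\Sigma f$. Then $\mathrm{RD}^{(a)}=b^2+v^2$. In the new model, $D_{g,a}=b+\xi$, where $\xi=\kappa\langle g,f\rangle/\|g\|$ is symmetric.

Put $\zeta=\langle G,f\rangle$. The vector $G$ is a linear function of $\zeta$ plus an independent centered Gaussian vector. Hence $\mathbb E[\|G\|\mid\zeta]$ is even and convex in $\zeta$, and so nondecreasing in $|\zeta|$. Chebyshev's association inequality gives
$$\mathbb E|\xi|=\kappa^{-1}\mathbb E\big[\|G\|\,|\zeta|\big]\ge\kappa^{-1}\,\mathbb E\|G\|\;\mathbb E|\zeta|\ge2v/\pi .$$
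The last step uses $\mathbb E\|G\|^2\le(\pi/2)(\mathbb E\|G\|)^2$, which holds for every norm of a centered Gaussian vector [Latała and Oleszkiewicz, 1999]. By symmetry of $\xi$,
$$\mathbb E|b+\xi|\ge\max\{|b|,2v/\pi\}\ge\sqrt{\frac{b^2+v^2}{1+\pi^2/4}}\ge\tfrac12\sqrt{\mathrm{RD}^{(a)}}.$$
Sum over $a$ and apply Lemma 1. □

### 2.3 Estimation

Consider $n$ hypotheses with fixed or random states $\theta_i$, and let $\Pi$ be the average of their laws. Given $\theta_i$, the replicates $Z_i,Z_i'$ are independent with law $R_{\theta_i}$.

Following Loper et al. [2022], we partition the hypotheses into *subexperiments*. We assume that the collections of variables $(\theta_i,Z_i,Z_i')$ from different subexperiments are independent. Dependence between hypotheses in the same subexperiment is arbitrary. Let $m$ be $n$ divided by the size of the largest subexperiment. When the sizes are equal, $m$ is the number of subexperiments.

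Assume $|\mathcal X|,|\mathcal Y|\le d$. Continuous readouts can be binned in advance, and the results then concern the binned techniques. Let $\widehat{\mathrm{RD}}(\varphi,\psi)$ be the sample average corresponding to Definition 3. Let $\hat N(\varphi,\psi)$ be the average of $\|\varphi(x)\|_1+\|\psi(y)\|_1$ over all $2n$ observed pairs $(x,y)$. Fix $\alpha\in(0,1)$ and $\lambda\in(0,1/8]$, and define
$$t=5d+\log\frac2\alpha,\qquad\mathrm{err}=8\lambda\hat N+\frac t{\lambda m},\qquad U=\widehat{\mathrm{RD}}+\mathrm{err}.$$

To transfer a rule $\psi$ to technique A, we minimize
$$\varphi\mapsto\widehat{\mathrm{RD}}(\varphi,\psi)+16\lambda\hat N(\varphi,\psi). \tag{3}$$
This quadratic need not be convex, but a global minimum is unnecessary (compare Loh and Wainwright [2015]). Call $\hat\varphi$ *$\tau$-stationary* if the derivative of (3) at $\hat\varphi$ in the direction $\varphi-\hat\varphi$ is at least $-\tau$ for every rule $\varphi$.

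**Theorem 4.** *Under the assumptions of this subsection, with probability at least $1-\alpha$, the following hold simultaneously for every $K$ and all rules $\varphi,\psi$.*

(a) *$|\widehat{\mathrm{RD}}(\varphi,\psi)-\mathrm{RD}(\varphi,\psi)|\le\mathrm{err}(\varphi,\psi)$. Consequently,*
$$\delta(\varphi,\psi)^2\le K\,U(\varphi,\psi),\qquad\Gamma_K^2\le K\sup_\psi\min_\varphi U(\varphi,\psi).$$

(b) *If $\hat\varphi$ is $\tau$-stationary for $\psi$, then $U(\hat\varphi,\psi)\le\mathrm{RD}(\varphi,\psi)+4\,\mathrm{err}(\varphi,\psi)+\tau$.*

*Proof.* First fix functions $g,g':\mathcal X\to\{-1,0,1\}$ and $h,h':\mathcal Y\to\{-1,0,1\}$. Put $F(z)=h(y)-g(x)$, $F'(z)=h'(y)-g'(x)$, and $w(z)=|g(x)|+|h(y)|$. Define
$$W_i=\tfrac12\big[F(Z_i)F'(Z_i')+F(Z_i')F'(Z_i)\big],\qquad w_i=\tfrac12\big[w(Z_i)+w(Z_i')\big].$$
Then $|W_i|\le2w_i\le4$, so $W_i^2\le8w_i$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the variables
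$$T_i=\pm\lambda(W_i-\mathbb EW_i)-8\lambda^2w_i$$
satisfy $\mathbb Ee^{T_i}\le1$ for either choice of sign.

Each subexperiment $I$ has at most $n/m$ members. Convexity of the exponential therefore gives $\mathbb E\exp(\frac mn\sum_{i\in I}T_i)\le1$, as in Hoeffding [1963]. By independence, the same holds for the sum over all hypotheses. Apply Markov's inequality and a union bound over at most $2\cdot81^d\le2e^{5d}$ choices. With probability at least $1-\alpha$,
$$\Big|\frac1n\sum_i(W_i-\mathbb EW_i)\Big|\le\frac{8\lambda}n\sum_iw_i+\frac t{\lambda m}\quad\text{for all }g,g',h,h'. \tag{4}$$
The rest of the proof is deterministic given (4).

For two pairs of rules, write $f(z)=\psi(y)-\varphi(x)$ and $f'(z)=\psi'(y)-\varphi'(x)$. Define the symmetric bilinear forms
$$H(f,f')=\mathbb E\langle f(Z),f'(Z')\rangle,\qquad\hat H(f,f')=\frac1{2n}\sum_i\big[\langle f(Z_i),f'(Z_i')\rangle+\langle f(Z_i'),f'(Z_i)\rangle\big].$$
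Draw $\omega$ uniformly from $\{-1,1\}^K$. For each $x$, sample a decision from $\varphi(x)$. Set $g(x)=\omega_a$ if it is claim $a$, and $g(x)=0$ if it is abstention. Construct $h,g',h'$ from $\psi,\varphi',\psi'$ in the same way, using the same $\omega$ and independent decisions.

Over this randomization, $F(z)F'(z')$ has mean $\langle f(z),f'(z')\rangle$ and $w(z)$ has mean $\|\varphi(x)\|_1+\|\psi(y)\|_1$. Averaging (4) gives
$$|\hat H(f,f')-H(f,f')|\le\mathrm{err}(\varphi,\psi). \tag{5}$$
Taking $f'=f$ and applying Theorem 1 proves (a).

For (b), let $\hat f(z)=\psi(y)-\hat\varphi(x)$. Stationarity says
$$2\hat H(\hat f,f-\hat f)+16\lambda\big[\hat N(\varphi,\psi)-\hat N(\hat\varphi,\psi)\big]\ge-\tau .$$
Rearranging and using (5),
$$U(\hat\varphi,\psi)\le\hat H(f,\hat f)+\mathrm{err}(\varphi,\psi)+\tfrac\tau2\le H(f,\hat f)+2\,\mathrm{err}(\varphi,\psi)+\tfrac\tau2 .$$
The form $H$ is positive semidefinite, and (a) gives $\mathrm{RD}(\hat\varphi,\psi)\le U(\hat\varphi,\psi)$. Hence $H(f,\hat f)\le\frac12\mathrm{RD}(\varphi,\psi)+\frac12U(\hat\varphi,\psi)$, which proves (b). □

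Stationary points are easy to find by Frank–Wolfe steps. The most negative directional derivative is found by choosing the best decision separately for each $x$. Along any segment between rules, (3) has second derivative at most 4. If the derivative is below $-\tau$, with $0<\tau\le1$, a step of length $\tau/4$ therefore lowers (3) by at least $\tau^2/8$. The objective lies in $[-2,6]$, so at most $64/\tau^2$ steps are needed.

## 3 Optimal rates

Suppose a laboratory has a rule $\psi$ for technique B and wants to switch to A. Consider all settings with:

- readouts taking at most $d$ values;
- a given rule $\psi$ with $K$ claims and $N(\psi)\le\rho$;
- deficiency $\Gamma_K\le\eta$;
- $m$ independent subexperiments of equal size, with $r$ conditionally independent and identically distributed replicates of each hypothesis.

A procedure sees $\psi$, the data, and these parameters, and returns a rule $\hat\varphi$. Let $\mathcal R$ be the infimum over procedures of the worst-case value of $\mathbb E\,\delta(\hat\varphi,\psi)$.

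**Theorem 5.** *Let $r\ge2$, $2\le K<d$, $m\ge1$, $0<\rho\le1$, and $\eta\ge0$. There is $c_r>0$, depending only on $r$, such that*
$$c_r\,\varepsilon^*\le\mathcal R\le15\,\varepsilon^*,\qquad\varepsilon^*=\min\Big\{\rho,\ \sqrt{K\eta}+\sqrt K\Big(\frac{\rho d}m\Big)^{1/4}\Big\}.$$
*The upper bound uses only two replicates. The lower bound holds even if the two techniques are independent given the state.*

*Proof.* The lower bound is proved in Appendix A. If $\varepsilon^*=\rho$, always abstaining has regret at most $\varepsilon^*$.

Otherwise $d/m\le\rho$. Take $\lambda=\frac18\sqrt{d/(\rho m)}$, and let $\hat\varphi$ minimize (3). By Lemma 1, some $\varphi^*$ has $\delta(\varphi^*,\psi)\le\eta$. It satisfies $\mathrm{RD}(\varphi^*,\psi)\le\eta$ and $N(\varphi^*)\le\rho+\eta$.

Let $S$ be the smallest $t\ge0$ for which (4) holds. The probability bound for (4) gives $\mathbb ES\le5d+\log2+1\le6d$. Apply the deterministic part of the proof of Theorem 4 with $t=S$ and $\tau=0$. Taking expectations,
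$$\mathbb E\,\mathrm{RD}(\hat\varphi,\psi)\le\eta+32\lambda(2\rho+\eta)+\frac{24d}{\lambda m}\le5\eta+200\sqrt{\frac{\rho d}m}.$$
Theorem 1(a) and Jensen's inequality complete the proof. □

For sign rules, Corollary 1 shows that the relevant scale is regret divided by discovery rate. Take $K=2$, $\eta=0$, a fixed $r$, and $0<\varepsilon<c_r$. Theorem 5 says that worst-case regret $\varepsilon\rho$ requires, and is achieved with,
$$m\asymp\frac d{\rho^3\varepsilon^4}$$
subexperiments. The lower bound explains the cube. A weak effect appears in two readouts together with probability of order $\rho^2$. A small population of highly variable hypotheses can produce uninformative coincidences at rate $\rho$. The squared signal-to-noise ratio is then of order $\rho^4/\rho$.

The fourth root also governs testing for dominance, where no rule has to be learned.

**Theorem 6.** *Let $K\ge2$, let the readouts take at most $d\ge2$ values, and let there be $m$ independent subexperiments of equal size.*

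(a) *With two replicates and $t=5d+\log(2/\alpha)\le m$, there is a level-$\alpha$ test of "A dominates B" with power at least $1-\alpha$ whenever $\Gamma_K\ge5\sqrt K\,(t/m)^{1/4}$.*

(b) *With $r$ replicates, no test has both worst-case error probabilities at most $1/3$ against the alternative $\Gamma_K\ge\min\{1,(\lfloor d/2\rfloor/(2r^2m))^{1/4}\}$.*

For fixed $K$, $r$, and $\alpha$, the two thresholds have the same order.

*Proof.* For (a), take $\lambda=\frac18\sqrt{t/m}$, so that $\mathrm{err}\le10\sqrt{t/m}$. Reject if $\sup_\psi\min_\varphi(\widehat{\mathrm{RD}}-\mathrm{err})>0$. On the event of Theorem 4, this statistic lies between $\mathrm{RD}_K-20\sqrt{t/m}$ and $\mathrm{RD}_K$. By Theorem 1, $\mathrm{RD}_K$ is zero under the null and at least $25\sqrt{t/m}$ under the alternative. Part (b) is proved in Appendix B. □

## 4 Examples

### 4.1 Comparing experimental techniques

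Let the true sign $s$ be uniform on $\{-1,1\}$. Let both techniques report signs, with conditional means $as$ and $bs$, where $b=0.5$ and $a$ is independent of $s$. In Model I, $a=0.6$. In Model II, $a=1$ for 36% of hypotheses and $a=0$ for the rest. Both techniques are valid in both models.

| | Agreement of A with A | Agreement of B with B | Agreement of A with B | Error of A | Error of B |
|---|---|---|---|---|---|
| Model I | 68% | 62.5% | 65% | 20% | 25% |
| Model II | 68% | 62.5% | 59% | 32% | 25% |

The laws of $(X,X')$ and of $(Y,Y')$ are the same in the two models, yet the ranking by accuracy is reversed. No metric computed separately from each technique's replicate pair can rank both cases correctly.

The RD distinguishes them. In Model I, flipping A's sign with probability $1/12$ gives zero RD against B's sign, and A dominates. In Model II, the smallest RD against B's sign is
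$$\tfrac12\big(\mathbb Eb^2-(\mathbb Eab)^2/\mathbb Ea^2\big)=0.08,$$
and A does not dominate.

### 4.2 Normalization

Let $Y$ be a raw expression profile and let $X=T(Y)$ be its normalized version. Theorem 1 gives a criterion for whether normalization discards information. It resembles predictive sufficiency [Fortini et al., 2000], but involves only one past and one future observation.

**Corollary 2.** *$T(Y)$ dominates $Y$ if and only if $Y$ and $Y'$ are conditionally independent given $T(Y)$.*

*Proof.* Under conditional independence, take $\varphi(X)=\mathbb E[\psi(Y)\mid X]$. Then $\psi(Y)-\varphi(X)$ is orthogonal to every bounded function of $Y'$, so the RD is zero. Theorem 1 gives dominance.

Conversely, let $\tilde Y$ be the simulation of $Y$ from $X$. Then $(\tilde Y,Y')$ has the law of $(Y,Y')$. For bounded $h$,
$$\|\mathbb E[h(Y')\mid Y]\|_{L^2}=\|\mathbb E[h(Y')\mid\tilde Y]\|_{L^2}\le\|\mathbb E[h(Y')\mid X]\|_{L^2}.$$
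The last conditional expectation is an orthogonal projection of the first, so the two coincide. □

## 5 Discussion

Two conditionally independent, identically distributed replicates do not determine how accurate a technique is. When two techniques measure the same hypotheses, they do determine whether one can replace the other for every purpose. Self-agreement is not enough for this conclusion; it also uses the agreement between the techniques across replicates.

The state includes persistent artifacts as well as biology, which makes the conclusions asymmetric. A small RD guarantees that A nearly matches B for every bounded payoff, whichever part of the state is of scientific interest. A large $\mathrm{RD}_K$ shows that B measures something reproducible better than A does, but that something may be an artifact.

The finite-sample results require independent subexperiments, so they exclude random batch effects shared by a whole replicate. They are worst-case results, and we have not evaluated them on experimental data. With a few hundred subexperiments and rare discoveries, Theorem 4 will usually be uninformative. Theorem 5 shows that its order cannot be improved without further assumptions. We have not determined the optimal rate when the number of replicates grows with the other parameters.

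## A The lower bound in Theorem 5

We use $m$ independent, identically distributed hypotheses, one per subexperiment. Larger subexperiments can be obtained by duplicating each hypothesis and its data. The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $r$.

### A.1 The construction

Set $\gamma=\rho/2$, $L=\lfloor K/2\rfloor$, and $J=\lfloor(d-1)/(2L)\rfloor$. Then $L\ge K/3$, $J\ge1$, and $LJ\ge d/6$. Writing $[L]=\{1,\dots,L\}$, let
$$\mathcal X=\{0\}\cup\big([L]\times[J]\times\{\pm1\}\big),\qquad\mathcal Y=\{0\}\cup\big([L]\times\{\pm1\}\big).$$
Both sets have at most $d$ elements. The rule $\psi$ abstains at $0$ and otherwise claims its readout.

Models are indexed by $\sigma\in\{\pm1\}^{[L]\times[J]}$. A state consists of a distribution $w$ on $\{0\}\cup[L]$, a vector $s\in\{\pm1\}^L$, and a strength $h\in[0,1]$. Given the state, all readouts are independent. Each draws a *group* $b\sim w$ and equals $0$ if $b=0$. Otherwise:

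- B reports $b$ and a sign with mean $hs_b$.
- A reports $b$, a uniform index $j\in[J]$, and a sign with mean $hs_b\sigma_{bj}$.

The map $0\mapsto0$, $(b,j,x)\mapsto(b,x\sigma_{bj})$ simulates B from A in every such state.

We always draw $s$ uniformly and independently of the rest of the state. Fix $\epsilon\in[0,1]$. A *diffuse* state has $h=\epsilon$ and $w=w^\circ$, where $w^\circ(0)=1-\gamma$ and $w^\circ(b)=\gamma/L$ for $b\in[L]$. A *masking* state has $h=0$, and its $w$ is the equal mixture of $w^\circ$ and a point mass at a uniformly chosen group in $[L]$.

An observation $o$ consists of $2r$ readouts. Let $\mathbf b$ be their groups. Let $p(\mathbf b)$ and $q(\mathbf b)$ be the probabilities of $\mathbf b$ under a random diffuse state and a random masking state, respectively. Let $\mu(o)$ be the uniform probability of the indices and signs given $\mathbf b$. Under a random diffuse state, $o$ has probability $p(\mathbf b)\mu(o)\Lambda_\sigma(o)$, where
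$$\Lambda_\sigma=\mathbb E_s\prod_{l:\,b_l\ne0}(1+\epsilon s_{b_l}z_l)=\sum_S\epsilon^{|S|}\prod_{l\in S}z_l. \tag{6}$$
Here $z_l$ is the sign of readout $l$, multiplied by $\sigma_{b_lj_l}$ if it comes from A. The sum runs over sets $S$ of nonzero readouts containing an even number from each group. In particular, $|\Lambda_\sigma-1|\le4^r\epsilon^2$.

Give claim $(b,y)$ the payoff $ys_b$, and give the extra claim payoff zero if $K$ is odd. For $K=2$, this counts correct minus incorrect signs. Every rule earns zero on average over masking states. On average over diffuse states, $\psi$ earns $\gamma\epsilon$, and a rule $\varphi$ earns
$$\frac{\gamma\epsilon}{LJ}\sum_{b,j}\sigma_{bj}v_{bj},\qquad v_{bj}=\frac12\sum_{x,y\in\{\pm1\}}xy\,\varphi_{(b,y)}(b,j,x)\in[-1,1]. \tag{7}$$

### A.2 The sampling term

We use Assouad's method [Tsybakov, 2009]. Let the state be diffuse with probability $1-\gamma$ and masking with probability $\gamma$. Then $\Gamma_K=0$ and $N(\psi)\le2\gamma=\rho$. An observation has probability
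$$\mathsf P_\sigma(o)=\mu(o)\big[(1-\gamma)p(\mathbf b)\Lambda_\sigma(o)+\gamma q(\mathbf b)\big].$$

Let $\sigma$ and $\sigma'$ differ only at $(b,j)$. Let $E$ be the event that some readout of A has group and index $(b,j)$, and some other readout has group $b$. By (6), $\Lambda_\sigma=\Lambda_{\sigma'}$ outside $E$. A union bound gives $\sum_{o\in E}p\mu\lesssim\gamma^2/(L^2J)$.

On $E$, group $b$ occurs at least twice. Keeping only the masking states centered on $b$ shows that
$$q(\mathbf b)\ge\frac1L\,4^{-r}\Big(\frac L\gamma\Big)^2p(\mathbf b).$$
Both $\mathsf P_\sigma$ and $\mathsf P_{\sigma'}$ are at least $\gamma q\mu$. Therefore
$$\sum_o\big(\sqrt{\mathsf P_\sigma}-\sqrt{\mathsf P_{\sigma'}}\big)^2\le\sum_{o\in E}\frac{\mu\,p^2(\Lambda_\sigma-\Lambda_{\sigma'})^2}{4\gamma q}\lesssim\frac{\epsilon^4\gamma^3}{L^3J}.$$

This squared Hellinger distance is subadditive over independent observations, and its square root bounds total variation. Take $\epsilon=c\min\{1,(L^3J/(\gamma^3m))^{1/4}\}$, with $c>0$ sufficiently small in terms of $r$. The laws of the full data under $\sigma$ and $\sigma'$ are then within total variation $1/2$.

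For uniform $\sigma$ and any procedure, it follows that $\mathbb E[\sigma_{bj}\hat v_{bj}]\le1/2$ for every $(b,j)$, where $\hat v$ corresponds to $\hat\varphi$. By (7),
$$\mathcal R\ge\frac{(1-\gamma)\gamma\epsilon}2\gtrsim\min\Big\{\rho,\ \sqrt K\Big(\frac{\rho d}m\Big)^{1/4}\Big\}. \tag{8}$$

### A.3 The deficiency term

Now take $J=1$ and use only diffuse states, with a new value of $\epsilon$. Let $\Pi_+$ and $\Pi_-$ be the models with $\sigma\equiv1$ and $\sigma\equiv-1$. Let $T$ be the law of an observation under $\Pi_+$ minus its law under $\Pi_-$.

By (6), $T(o)=0$ unless a readout of A and a readout of B share a nonzero group. This has probability at most $r^2\gamma^2/L$, so $\|T\|_1\lesssim\epsilon^2\gamma^2/L$.

We cancel $T$ exactly by adding a small mass of new states, using a signed mixture representation of the kind studied by Kerns and Székely [2006]. The polarization identity expresses the symmetrization of a point mass at $(x_1,\dots,x_r)$ as
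$$\frac1{r!}\sum_{\emptyset\ne S\subseteq[r]}(-1)^{r-|S|}\,|S|^r\,P_S^{\otimes r},$$
where $P_S$ is the empirical distribution of $(x_l)_{l\in S}$. The absolute coefficients have a sum depending only on $r$.

The measure $T$ is symmetric in the readouts of A and, separately, in those of B. Applying the identity to both sets of readouts gives
$$T=\int P^{\otimes r}\otimes Q^{\otimes r}\;d(\nu_--\nu_+)(P,Q)$$
for nonnegative measures $\nu_\pm$ of mass $\lesssim\|T\|_1$. Since $T$ has total mass zero, the two measures have a common mass $\beta$. Regard each pair $(P,Q)$ as a new state. The two models $(\Pi_\pm+\nu_\pm)/(1+\beta)$ then give exactly the same distribution of data.

Take $\epsilon=c\min\{1,\sqrt{\eta L}/\gamma\}$, with $c$ small enough in terms of $r$ that $\beta\le\min\{\gamma,\eta/2\}$. In each model, A simulates B exactly outside the new states. Thus $\Gamma_K\le2\beta\le\eta$ and $N(\psi)\le\gamma+\beta\le\rho$.

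Set the payoff to zero on the new states. The rule $\psi$ earns $\gamma\epsilon/(1+\beta)$ in both models. By (7), any $\varphi$ earns opposite amounts in the two models. Since $\hat\varphi$ has the same law in both,
$$\mathcal R\ge\frac{\gamma\epsilon}{1+\beta}\gtrsim\min\{\rho,\sqrt{K\eta}\}.$$
Together with (8), this gives $\mathcal R\gtrsim\varepsilon^*$. □

## B The lower bound in Theorem 6

We use a second-moment argument of the kind used for planted partitions [Mossel et al., 2015]. Take $m$ independent, identically distributed hypotheses. Let $J=\lfloor d/2\rfloor$ and $\epsilon=\min\{1,(J/(2r^2m))^{1/4}\}$. Let A be constant.

Under the null, B is uniform on $[J]\times\{\pm1\}$ in every state, so A dominates. Under the alternative indexed by $\sigma\in\{\pm1\}^J$, the state is a uniform sign $s$. Technique B reports a uniform $j$ and a sign $y$ with mean $\epsilon s\sigma_j$. Give claim $a\in\{\pm1\}$ the payoff $as$, and give other claims payoff zero. Claiming $y\sigma_j$ earns $\epsilon$, whereas every rule for A earns zero. Hence $\Gamma_K\ge\epsilon$.

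Let $\ell_\sigma$ be the likelihood ratio for one hypothesis, and put $\omega=J^{-1}\sum_j\sigma_j\sigma_j'$. Under the null,
$$\mathbb E[\ell_\sigma\ell_{\sigma'}]=\mathbb E_{s,s'}(1+\epsilon^2ss'\omega)^r\le\cosh(r\epsilon^2\omega)\le e^{r^2\epsilon^4\omega^2/2}.$$
Let $\sigma,\sigma'$ be independent and uniform, let $\zeta$ be an independent standard normal variable, and set $\beta=mr^2\epsilon^4\le J/2$. The $\chi^2$ divergence of the mixture of alternatives from the null satisfies
$$1+\chi^2\le\mathbb Ee^{\beta\omega^2/2}=\mathbb Ee^{\sqrt\beta\,\zeta\omega}\le\mathbb Ee^{\beta\zeta^2/(2J)}=(1-\beta/J)^{-1/2}\le\sqrt2 .$$
The total variation distance is at most $\frac12\sqrt{\sqrt2-1}<\frac13$. The two worst-case error probabilities of any test therefore sum to more than $2/3$. □
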